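# Gradient Descent Provably Pins Neurons to the Kinks of Over-parameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for wide ReLU networks rest on the fact that few activation patterns change during training. We ask whether the patterns that do change ever stop, in the two-layer model of Du, Zhai, Póczos and Singh with fixed data and width $m\to\infty$. On any linearly independent inputs that are not pairwise orthogonal, gradient flow holds order $\sqrt m$ neurons exactly on a kink for an interval of time. Consequently, with probability tending to one, the gradient flow ODE has *no solution*, whichever subgradient is assigned to the kink. For gradient descent with a constant step size, we find the limit law of the number of patterns that flip *infinitely often*, divided by $\sqrt m$, and an exact criterion for it to be nonzero. For almost all sets of $2\le n\le d$ inputs in dimension $d$ and small steps, gradient descent converges with probability bounded away from zero to a global minimum lying on order $\sqrt m$ kinks.

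The proofs reduce each neuron near a kink to a scalar recursion. The eigenvalue equation of the limiting Gram matrix forces one of these recursions to attract from both sides. The same reduction gives the leading change of the Gram matrix during training. It has order $m^{-1/2}$ on every data set, whereas smooth activations give order $1/m$.

## 1 Introduction

Wide ReLU networks reach zero training loss although their loss is not smooth. The explanation of Du et al. (2019) is that training hardly meets the non-smoothness. Each weight vector moves by $O(m^{-1/2})$, so only a vanishing fraction of the activation patterns can change, and these are absorbed into an error term. This paper studies the patterns in that error term.

We use their model,
$$f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad \sigma(z)=\max(z,0).$$
The inputs $x_1,\dots,x_n\in\mathbb R^d$ are $n\ge2$ unit vectors, no two of them parallel, and the labels $y\in\mathbb R^n$ are arbitrary. The weights $w_r(0)\sim N(0,I)$ and the uniform signs $a_r$ are independent, and only $W$ is trained. Write $u_i=f(W,a,x_i)$ for the predictions, $e=y-u$ for the residual and $s_{ri}=\mathbb I\{w_r^\top x_i\ge0\}$ for the patterns. Gradient descent on $\frac12\|e\|^2$ is
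$$w_r(k+1)=w_r(k)+\frac{\eta a_r}{\sqrt m}\sum_{j=1}^n e_j(k)\,s_{rj}(k)\,x_j. \tag{1}$$
With $G_{ij}=x_i^\top x_j$, the Gram matrix and its initial expectation are
$$H_{ij}=\frac{G_{ij}}m\sum_{r=1}^m s_{ri}s_{rj},\qquad H^\infty_{ij}=\frac{G_{ij}}4\Big(1+\frac2\pi\arcsin G_{ij}\Big).$$
Du et al. prove that $\lambda_0=\lambda_{\min}(H^\infty)$ is positive for non-parallel inputs (their Theorem 3.1). They also prove that for large $m$ the residual decays geometrically, so the weights converge.

*Do the patterns converge as well?* One would expect so. The steps shrink geometrically, and a random weight vector has no apparent reason to end exactly on a hyperplane. We show that this expectation is wrong.

- **Gradient flow gets caught on kinks.** On a broad class of inputs, order $\sqrt m$ neurons stay on a kink for an interval of time, and the ODE has no solution (Theorems 3.1 and 3.2).
- **Gradient descent can flip patterns forever.** We determine how many flip forever and when this number has order $\sqrt m$ (Theorems 4.1 and 4.2).
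- **The flips do not cancel.** We compute the leading terms of the number of changed patterns, the change in $H$ and the linearization error (Theorem 4.3).

All results hold for fixed data and step size as $m\to\infty$.

**Analysis Technique Overview.** About $\sqrt m$ neurons start within $O(m^{-1/2})$ of a hyperplane $x_i^\perp$, and all but $O(1)$ of them are near only one. After magnification by $\sqrt m$, such a neuron is a point on a line, with one velocity on the left of zero and another on the right. Both velocities are linear in the residual. Late in training the residual points along an eigenvector for $\lambda_0$, and the eigenvalue equation produces a piece of a hyperplane where the two velocities oppose each other. In discrete time, a neuron there overshoots and returns with geometrically shrinking steps. It is caught forever if the steps shrink slowly enough to undo every overshoot.

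**Notations.** We write $z_{ri}=\sqrt m\,w_r^\top x_i$ for the magnified pre-activations and $\|\cdot\|$ for the Euclidean or operator norm. Constants may depend on the data and on $\eta$, but not on $m$. The notation $X_m=O_P(b_m)$ means that $X_m/b_m$ is tight. We put $\Sigma_{ij}=\mathbb E_{w\sim N(0,I)}[\sigma(w^\top x_i)\sigma(w^\top x_j)]$. For $\bar e\in\mathbb R^n$, the *kernel residual* is $\bar e(t)=\exp(-tH^\infty)\bar e$ in continuous time and $\bar e(k)=(I-\eta H^\infty)^k\bar e$ in discrete time.

## 2 Comparison with Previous Results

**Counting Pattern Changes.** Li and Liang (2018) and Du et al. (2019) bound the number of changed patterns from above, and the latter also measure it experimentally. Later work reduces the width needed for convergence (Song and Yang, 2019; Oymak and Soltanolkotabi, 2020; Munteanu et al., 2022). Chaudhari and Moura (2026) prove an $O(\sqrt m)$ upper bound when only biases are trained. These results do not give the asymptotic count or decide whether the flips stop. Our Lemma 3.1 is the argument of Du et al. in the form we need.

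**Finite-Width Corrections.** The standard bound on the change of the kernel is $O(m^{-1/2})$ (Du et al., 2019; Lee et al., 2019). Huang and Yau (2020) improve it to order $1/m$, up to logarithms, for smooth activations. Dyer and Gur-Ari (2020) obtain $O(1/m)$ for the mean change, assuming analyticity in time. Geiger et al. (2020) observe that the change scales differently for ReLU. To our knowledge, Theorem 4.3 is the first exact expression for the leading term with ReLU on general data.

**Dynamics at Kinks.** Sliding along a surface that attracts from both sides is classical (Filippov, 1988). Williams et al. (2019) show that data points can attract the knots of univariate ReLU networks in this way. The closest result to Theorem 3.2 is in Appendix D of Boursier et al. (2022). For orthogonal inputs, they show that global existence of the flow requires the convention $\sigma'(0)=0$. We show that in the present model no convention works on any other linearly independent inputs.

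Soudry and Carmon (2016) study local minima at which the network is differentiable, and Mulayoff et al. (2021) study the stability of twice differentiable minima. Theorem 4.2 shows that gradient descent need not select such minima, even in the kernel regime. A trapped neuron in effect runs the subgradient method with geometrically decaying steps (Goffin, 1977). After rescaling, it follows a map of the kind used for expansions in a non-integer base (Rényi, 1957).

## 3 Continuous Time Analysis

A *gradient flow* is a locally absolutely continuous path on $[0,\infty)$ such that, for almost every $t$,
$$\frac{dw_r}{dt}=\frac{a_r}{\sqrt m}\sum_j e_j(t)\,s_{rj}(t)\,x_j. \tag{2}$$
Here $s_{rj}(t)$ may take any value in $[0,1]$ when $z_{rj}(t)=0$. The flow *solves the ODE with convention $s_0$* if that value is always $s_0$. Du et al. use $s_0=1$ and note in a footnote that a differential inclusion is the proper formulation.

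The other inputs cut the hyperplane $x_i^\perp$ into cells. For a standard Gaussian $w$ in $x_i^\perp$, let $p_i(S)$ be the probability that $\{j\ne i:w^\top x_j>0\}=S$. We call $(i,S)$ a *wall* if $p_i(S)>0$. For $c\in\mathbb R^n$ define
$$g^-_{i,S}(c)=\sum_{j\in S}G_{ij}c_j,\qquad g^+_{i,S}(c)=g^-_{i,S}(c)+c_i,\qquad \theta_{i,S}(c)=-\frac{g^-_{i,S}(c)}{c_i}.$$
Near this wall, $z_{ri}$ has velocity $a_rg^+_{i,S}(e)$ when positive and $a_rg^-_{i,S}(e)$ when negative. The wall is *opposed* for $c$ if $g^+_{i,S}(c)\,g^-_{i,S}(c)<0$. Equivalently, $c_i\neq0$ and $0<\theta_{i,S}(c)<1$.

**Assumption 3.1.** Every eigenvector of $H^\infty$ with eigenvalue $\lambda_0$ has an opposed wall.

The assumption fails for orthogonal inputs, where $g^-=0$. The next theorem, proved in Appendix A, shows that among linearly independent inputs this is the only exception.

**Theorem 3.1.** *Suppose the inputs are not pairwise orthogonal. Then Assumption 3.1 holds in each of the following cases.*

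- *(a) The inputs are linearly independent.*
- *(b) For some integer $q\ge1$, every set of at most $q+2$ inputs is linearly independent and $\max_i\sum_{j\ne i}|G_{ij}|\le q$.*
- *(c) Every set of at most three inputs is linearly independent and $\lambda_0<1/(4n)$.*

Case (a) covers the experiments of Du et al. Case (b) with $q=d-2$ covers $n\le d^{3/2}/2$ uniformly random inputs, with probability $1-e^{-\Omega(d)}$ by a Chernoff bound. The main result of this section is the following.

**Theorem 3.2 (Gradient Flow Sticks to Kinks).** *Suppose Assumption 3.1 holds.*

1. *For every $\delta>0$ there is $c>0$ such that, for all large $m$, the following has probability at least $1-\delta$. Every gradient flow has an input $x_i$, a time interval of length $c$, and at least $c\sqrt m$ neurons with $w_r(t)^\top x_i=0$ throughout that interval.*
2. *For every $s_0\in[0,1]$, the probability that the ODE with convention $s_0$ has a solution on $[0,\infty)$ tends to $0$.*

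The convergence rate of Du et al. is unaffected, since Lemma 3.1 gives it for every gradient flow. The theorem shows that passing to the inclusion is necessary.

### 3.1 Proof of Theorem 3.2

We first state two lemmas that serve both this section and the next. Their proofs are in Appendix A. Fix $B>0$ and set
$$R=\frac{2\sqrt n B}{\lambda_0},\qquad \epsilon_m=\|H(0)-H^\infty\|+\frac nm\,\#\{r:\min_i|z_{ri}(0)|\le R\}.$$

**Lemma 3.1.** *Suppose $\|e(0)\|\le B$ and $\epsilon_m\le\lambda_0/2$.*

- *Every gradient flow satisfies $de/dt=-\tilde H(t)e$ almost everywhere and $\|e(t)\|\le B\exp(-\lambda_0t/2)$.*
- *For $0<\eta<1/\|H^\infty\|$, gradient descent satisfies $e(k+1)=(I-\eta\tilde H(k))e(k)$ and $\|e(k)\|\le B(1-\eta\lambda_0/2)^k$.*

*In both cases the matrices $\tilde H$ obey $\|\tilde H-H^\infty\|\le\epsilon_m$, and each $z_{ri}$ travels a total distance of at most $R$. For any $\bar e\in\mathbb R^n$, at all times,*
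$$\|e(\cdot)-\bar e(\cdot)\|\le\|e(0)-\bar e\|+2B\epsilon_m/\lambda_0. \tag{3}$$

Let $S_{ri}$ be the set of $j\ne i$ with $z_{rj}(0)-G_{ij}z_{ri}(0)>0$. This is the pattern of the projection of $w_r(0)$ onto $x_i^\perp$. The *state* of the pair $(r,i)$ is $\omega_{ri}=(i,S_{ri},a_r,z_{ri}(0))$. On the space of states $(i,S,a,z)$, define the measure
$$d\mu=\frac{p_i(S)}{2\sqrt{2\pi}}\,dz,$$
with counting measure on walls and signs.

Call $(r,i)$ *simple* if $|z_{ri}(0)|\le R$ and $|z_{rj}(0)|>R$ for all $j\ne i$. Under Lemma 3.1, the other inputs that activate such a neuron form the set $S_{ri}$ at all times.

Let $\Delta_m$ be the sum of two quantities. The first is $m^{-1/2}$ times the number of non-simple pairs with $|z_{ri}(0)|\le R$. The second is the supremum of $|m^{-1/2}\#\{r:\omega_{ri}\in E\}-\mu(E)|$ over sets $E=\{(i,S,a)\}\times J$, where $J\subseteq[-R,R]$ is an interval.

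**Lemma 3.2.** *For every $B$, we have $\epsilon_m=O_P(m^{-1/2})$ and $\Delta_m=O_P(m^{-1/4})$. Moreover, $e(0)$ converges in distribution to $N(y,\Sigma)$, and $\Sigma$ is positive definite.*

Apply Skorokhod's representation theorem to these statistics, and draw the initializations conditionally on them. This puts all widths on one probability space where, almost surely,
$$e(0)\to\bar e\sim N(y,\Sigma),\qquad \epsilon_m,\Delta_m\to0\ \text{ for every integer }B. \tag{4}$$
We fix such an outcome and an integer $B>\|\bar e\|$. It suffices to prove both claims for all large $m$, with $c$ depending on $\bar e$. We may discard a Lebesgue null set of values of $\bar e$.

**Finding an attracting interval.** The projection $v$ of $\bar e$ onto the eigenspace of $\lambda_0$ is almost surely nonzero, and $\exp(\lambda_0t)\bar e(t)\to v$. Choose a wall $(i,S)$ opposed for $v$, and put $g^\pm(t)=g^\pm_{i,S}(\bar e(t))$. These functions are analytic, and their product is negative for large $t$.

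The functional $g^-_{i,S}$ is nonzero and does not involve coordinate $i$. Hence $g^+_{i,S}$ and $g^-_{i,S}$ are linearly independent, and their common kernel $V$ has dimension $n-2$. The set $\bigcup_t\exp(tH^\infty)V$ is null, and there are finitely many walls. So we may assume that $g^+(t)$ and $g^-(t)$ never vanish together. We may also assume that $g^-(t)+s_0\bar e_i(t)$ is nonzero at $t=0$, so its zeros are isolated.

Let $t_0=\inf\{t\ge0:g^+(t)g^-(t)<0\}$. Neither function changes sign in $(0,t_0)$, since their product would then change sign too. At least one of them, call it $g$, is nonzero at $t_0$. Therefore there are times $t_0<t_1<t_2<t_3$ such that:

- $g$ does not change sign on $[0,t_3]$;
- $g^+g^-<0$ and $g^-+s_0\bar e_i\ne0$ on $[t_1,t_3]$.

Choose $a\in\{\pm1\}$ so that $ag^+<0<ag^-$ on $[t_1,t_3]$.

**Catching neurons.** The function $P(t)=\int_0^t|g|$ is strictly increasing. Let $J$ be a compact interval of positive length inside $(P(t_1),P(t_2))$. Consider the simple pairs $(r,i)$ with $S_{ri}=S$ and $a_r=a$, and with $z_{ri}(0)\in J$ if $g=g^+$, or $z_{ri}(0)\in -J$ if $g=g^-$. By (4), there are at least $c\sqrt m$ of them.

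Until such a neuron reaches the kink, (3) gives $|z_{ri}(t)|=|z_{ri}(0)|-P(t)+o(1)$ on $[0,t_3]$, uniformly over neurons and flows. It therefore arrives during $(t_1,t_2)$. For large $m$, the true velocities on both sides point toward zero on $[t_1,t_3]$, so $|z_{ri}|$ is non-increasing there. Thus $z_{ri}=0$ on $[t_2,t_3]$, which proves the first claim.

Under the convention $s_0$, the derivative of $z_{ri}$ on that interval would be $a(g^-_{i,S}(e(t))+s_0e_i(t))$. This is nonzero for large $m$, a contradiction. ∎

## 4 Discrete Time Analysis

We now study (1) with a fixed step size $0<\eta<1/\|H^\infty\|$, a range that includes the step size of Du et al. Given $\bar e\in\mathbb R^n$, attach to each state $(i,S,a,z)$ the scalar recursion
$$\zeta_0=z,\qquad \zeta_{k+1}=\zeta_k+\eta a\big(g^-_{i,S}(\bar e(k))+\bar e_i(k)\,\mathbb I\{\zeta_k\ge0\}\big). \tag{5}$$
Its steps are summable, so it has a limit $\zeta_\infty$. Let $\Lambda_i(\bar e)$ be the $\mu$-measure of the states with first entry $i$ and $\zeta_\infty=0$.

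In the network, let $F_i$ count the neurons whose pattern $s_{ri}(k)$ flips infinitely often. Let $N_i$ count the neurons with $w_r(k)^\top x_i\to0$.

**Theorem 4.1 (Patterns That Never Settle).** *Suppose $\lambda_0$ is a simple eigenvalue with unit eigenvector $v$, and let $v_i\ne0$. Exclude the finitely many step sizes for which some wall $(i,S)$ has $\theta_{i,S}(v)\in\{\eta\lambda_0,1-\eta\lambda_0\}$. Then*
$$\Big(\frac{F_i}{\sqrt m},\frac{N_i}{\sqrt m}\Big)\to\big(\Lambda_i(\bar e),\Lambda_i(\bar e)\big)\quad\text{in distribution, where }\bar e\sim N(y,\Sigma).$$
*The limit is nonzero with positive probability if and only if some wall $(i,S)$ satisfies*
$$\eta\lambda_0<\theta_{i,S}(v)<1-\eta\lambda_0. \tag{6}$$

We call a wall satisfying (6) a *trap*. Every wall opposed for $v$ is a trap when $\eta$ is small. In cases (a) and (b) of Theorem 3.1, the proof of that theorem gives a trap whenever
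$$\eta\lambda_0<\min\Big\{1-2\lambda_0,\ \frac{1-\rho}2\Big\},\qquad \rho=\max_{i\ne j}|G_{ij}|. \tag{7}$$

A trap may stay empty if an earlier phase of training has pushed all neurons away from it. For linearly independent inputs, a single residual that never changes sign is enough to fill some trap. Define the cone
$$\mathcal C=\big\{\bar e:\ \text{for some }j,\ \ (v^\top\bar e)\,v_j\,\bar e_j(k)>0\text{ for all }k\ge0\big\}.$$

**Theorem 4.2 (Pinning on Generic Data).** *Suppose the inputs are linearly independent and $\lambda_0$ is simple. Both conditions hold for almost all inputs when $n\le d$. Then, for all sufficiently small $\eta$:*

1. *Every $\bar e\in\mathcal C$ has $\Lambda_i(\bar e)>0$ for some $i$ with $v_i\neq0$.*
2. *The cone $\mathcal C$ covers at least a fraction $1/(2\log_2 (2n))$ of the unit sphere. It has full measure when $n=2$.*

So for every label vector, with probability bounded away from zero, order $\sqrt m$ patterns flip forever. For two inputs this probability tends to one. For labels $y\sim N(0,T^2I)$, its limit is at least $1/(2\log_2(2n))-o(1)$ as $T\to\infty$.

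On this event the loss is not twice differentiable at the minimum that gradient descent finds. Indeed, take a pinned simple pair $(r,i)$ and add $tx_i$ to $w_r(\infty)$. For small $|t|$ the loss becomes $\frac{t^2}{2m}\big(\mathbb I\{t>0\}+\sum_{j\in S_{ri}}G_{ij}^2\big)$.

### 4.1 Proof of Theorem 4.1

The first lemma says that (5) describes almost all neurons near a kink for any fixed number of steps. It is proved in Appendix B.

**Lemma 4.1.** *Fix $K$. For each $(i,S,a)$, the line splits into at most $2^{K+1}$ intervals on which $\mathbb I\{\zeta_k\ge0\}$ and $\zeta_k-z$ are constant for every $k\le K$.*

*Under the hypotheses of Lemma 3.1, put $\tau=\eta\sqrt n\sum_{k<K}\|e(k)-\bar e(k)\|$. All but $C_K\sqrt m(\tau+\Delta_m)$ of the pairs with $|z_{ri}(0)|\le R$ are simple and satisfy*
$$s_{ri}(k)=\mathbb I\{\zeta_k(\omega_{ri})\ge0\},\qquad |z_{ri}(k)-\zeta_k(\omega_{ri})|\le\tau\qquad(k\le K).$$

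We work on an outcome satisfying (4) with $v^\top\bar e\ne0$, and fix an integer $B>\|\bar e\|$. By (3), $\tau\to0$ for each $K$. Put
$$h=\eta\lambda_0,\qquad\gamma=1-h,\qquad A=\eta\,|v_i|\,|v^\top\bar e|,\qquad a^*=-\operatorname{sign}(v_i\,v^\top\bar e).$$
Fix a wall $(i,S)$ and write $\theta=\theta_{i,S}(v)$. Since $\gamma^{-k}\bar e(k)\to(v^\top\bar e)v$, the step in (5) equals
$$aa^*A\gamma^k\big(\theta-\mathbb I\{\zeta_k\ge0\}+o(1)\big)\quad\text{as }k\to\infty, \tag{8}$$
uniformly in $z$. For $a=a^*$, the rescaled position $\psi_k=\zeta_k/(A\gamma^k)$ therefore obeys
$$\psi_{k+1}=\Psi(\psi_k)+o(1),\qquad \Psi(\psi)=\frac{\psi+\theta-\mathbb I\{\psi\ge0\}}\gamma .$$
The next lemma is the source of condition (6).

**Lemma 4.2.** *Suppose $h<\theta<1-h$. There are $\varepsilon>0$ and a compact interval $\mathcal I$, containing $[(\theta-1)/\gamma,\theta/\gamma]$ in its interior, with the following property. If a sequence starts in $\mathcal I$ and satisfies $|\psi_{k+1}-\Psi(\psi_k)|\le\varepsilon$ whenever $\psi_k\in\mathcal I$, then it stays in $\mathcal I$ and flips infinitely often.*

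*Proof.* The hypothesis is equivalent to $-\theta/h<(\theta-1)/\gamma$ and $\theta/\gamma<(1-\theta)/h$. Choose the endpoints of $\mathcal I$ strictly inside these two gaps. We have
$$\Psi(\psi)-\psi=\big(h\psi+\theta-\mathbb I\{\psi\ge0\}\big)/\gamma.$$
So there is $c>0$ such that $\psi+c\le\Psi(\psi)\le\theta/\gamma$ on the negative part of $\mathcal I$, and $(\theta-1)/\gamma\le\Psi(\psi)\le\psi-c$ on the rest. For small $\varepsilon$, the sequence can neither leave $\mathcal I$ nor remain on one side of zero. ∎

Let $Z_{S,a}$ be the set of $z$ for which (5) flips infinitely often. On this set $\zeta_\infty=0$. An eventually constant pattern sequence determines $\zeta_\infty-z$, and there are countably many such sequences. Hence $Z_{S,a}$ and $\{z:\zeta_\infty=0\}$ differ by a countable set.

At a trap with $a=a^*$, every sufficiently late flip lands in $\mathcal I$. By Lemma 4.2, for large $K$ the sets $\{z:\psi_K\in\mathcal I\}$ increase with $K$, and their union is $Z_{S,a^*}$. All other cases contribute nothing, as we show in Appendix B.

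**Lemma 4.3.** *If $a=-a^*$, or $\theta<h$, or $\theta>1-h$, then $Z_{S,a}$ has Lebesgue measure zero.*

**Upper bound.** Each $z_{ri}(k)$ converges, so $F_i\le N_i$. By Lemma 3.1, a neuron counted by $N_i$ has $|z_{ri}(K)|\le R(1-h/2)^K$ for every $K$. Lemma 4.1 and (4) give
$$\limsup_m \frac{N_i}{\sqrt m}\le\mu\big\{(i,S,a,z):|z|\le R,\ |\zeta_K|\le2R(1-h/2)^K\big\},$$
with $i$ fixed. Let $K\to\infty$. The reverse Fatou lemma yields $\limsup_m N_i/\sqrt m\le\Lambda_i(\bar e)$.

**Lower bound.** Here we must control the finite network for infinitely many steps. Write $e(k)=\beta_kv+e_\perp(k)$ with $e_\perp(k)\perp v$. Let $\lambda_1$ be the second smallest eigenvalue of $H^\infty$, and put $\gamma_1=1-\eta\lambda_1<\gamma$.

Fix $\nu\in(0,1)$. If $\|e_\perp(k)\|\le\nu|\beta_k|$, then Lemma 3.1 gives
$$|\beta_{k+1}-\gamma\beta_k|\le2\eta\epsilon_m|\beta_k|,\qquad \|e_\perp(k+1)\|\le(\gamma_1\nu+2\eta\epsilon_m)|\beta_k|.$$
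For large $m$, it follows that $\|e_\perp(k+1)\|\le\nu|\beta_{k+1}|$ and that $\beta_{k+1}$ has the sign of $\beta_k$. By (3), the condition holds at any sufficiently large fixed step $K$ once $m$ is large, and $\beta_K$ then has the sign of $v^\top\bar e$. So both facts hold at *all* steps $k\ge K$.

Take a simple pair at a trap with $a_r=a^*$, and put $\psi^{(m)}_k=z_{ri}(k)/(\eta|v_i\beta_k|)$. Whenever $k\ge K$ and $\psi^{(m)}_k\in\mathcal I$, the preceding bounds give
$$\psi^{(m)}_{k+1}=\Psi(\psi^{(m)}_k)+O(\nu+\epsilon_m).$$
Choose $\nu$ small enough for Lemma 4.2 to apply at every trap. Then every such neuron with $\psi^{(m)}_K\in\mathcal I$ flips infinitely often.

Since $\eta|v_i\beta_K|\to A\gamma^K$, Lemma 4.1 and (4) give
$$\liminf_m\frac{F_i}{\sqrt m}\ge\sum_{S:\,(i,S)\text{ a trap}}\mu\{(i,S,a^*,z):\psi_K\in\mathcal I\}.$$
As $K\to\infty$, the right side tends to $\Lambda_i(\bar e)$ by Lemma 4.3. This proves the limit law.

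**Positivity.** Without a trap, Lemma 4.3 gives $\Lambda_i=0$ almost surely. With a trap we use the following lemma.

**Lemma 4.4.** *Let $(i,S)$ be a trap and $v^\top\bar e\ne0$. Then $\Lambda_i(\bar e)>0$ if either $\bar e_i(k)$ or $g^-_{i,S}(\bar e(k))$ has the same strict sign for all $k\ge0$.*

*Proof.* Take $a=a^*$ and $K$ large. In the first case, $a^*\bar e_i(k)<0$ for all $k$. The images of the two half-lines under each step of (5) then cover $\mathbb R$. So $z\mapsto\zeta_K$ is a surjective piecewise translation, and $\{z:\psi_K\in\mathcal I\}$ has positive measure.

In the second case, $d_k=\eta a^*g^-_{i,S}(\bar e(k))>0$ for all $k$. Every $z\in[-\sum_{k\le K}d_k,-\sum_{k<K}d_k)$ flips between steps $K$ and $K+1$, and so lands in $\mathcal I$. ∎

The first condition holds on the nonempty open set where $|v_i||v^\top\bar e|>\|\bar e-(v^\top\bar e)v\|$. This set has positive probability because $\Sigma$ is positive definite. Theorem 4.1 follows. ∎

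### 4.2 Proof of Theorem 4.2

The genericity claim is proved in Appendix B. Choose $\eta$ so small that every wall opposed for $v$ is a trap. No such step size is excluded in Theorem 4.1.

**Part 1.** Let $j$ be an index witnessing $\bar e\in\mathcal C$. The diagonal entries of $H^\infty$ equal $1/2$ and $\lambda_0$ is simple, so $\lambda_0<1/2$. Hence
$$\sum_{l\ne j}H^\infty_{jl}v_jv_l=(\lambda_0-\tfrac12)v_j^2<0.$$
Since $H^\infty_{jl}$ has the sign of $G_{jl}$, some $l$ satisfies $G_{jl}v_jv_l<0$. By linear independence, every subset of the other inputs defines a wall.

If $|v_j|\ge|v_l|$, then $(j,\{l\})$ is opposed, and the first condition of Lemma 4.4 holds. Otherwise $(l,\{j\})$ is opposed, and $g^-_{l,\{j\}}(\bar e(k))=G_{lj}\bar e_j(k)$ satisfies the second condition.

**Part 2.** Let $v^{(1)}=v,v^{(2)},\dots,v^{(n)}$ be orthonormal eigenvectors of $H^\infty$, ordered by increasing eigenvalue. Let $b$ be a standard Brownian motion and put
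$$X(t)=\int_0^tv^{(\lceil s\rceil)}\,db(s),\qquad 0\le t\le n.$$
Then $\bar e=X(n)$ is a standard Gaussian vector. The eigenvalues of $(I-\eta H^\infty)^k$ are positive and non-increasing in this order. Summation by parts therefore writes $\bar e(k)$ as a nonzero, nonnegative combination of $X(1),\dots,X(n)$.

Condition on $b(1)$, which we take positive by symmetry. For $t\ge1$, let $U(t)$ be the set of $j$ such that $v_jX_j>0$ throughout $[1,t]$. If $U(n)$ is nonempty, then $\bar e\in\mathcal C$. The process
$$M(t)=\sum_{j\in U(t)}v_jX_j(t)$$
is a sum of continuous martingales stopped at zero, and $M(1)=b(1)$. Write $v_U$ for $v$ with its entries outside $U$ set to zero. The quadratic variation of $M$ is $\int_1^n\langle v_{U(t)},v^{(\lceil t\rceil)}\rangle^2dt$.

We bound this pathwise by the dyadic argument of Rademacher and Menshov. The sets $U(t)$ are nested, so they are initial segments of one ordering of the indices. Each is a disjoint union of at most $L=\lfloor\log_2n\rfloor+1$ dyadic blocks $Q$ of that ordering, and each index lies in at most $L$ blocks. By Cauchy–Schwarz and Parseval, the quadratic variation is at most
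$$L\sum_Q\sum_{q=1}^n\langle v_Q,v^{(q)}\rangle^2=L\sum_Q\|v_Q\|^2\le L^2.$$

By the Dambis–Dubins–Schwarz theorem, $M$ is a Brownian motion started at $b(1)$ and run for time at most $L^2$. Let $\mathcal N$ be an independent standard Gaussian. The reflection principle gives
$$\mathbb P(\bar e\in\mathcal C)\ge\mathbb P\big(L|\mathcal N|<|b(1)|\big)=\frac2\pi\arctan\frac1L\ge\frac1{2L}\ge\frac1{2\log_2(2n)}.$$

Finally, let $n=2$ and $v^\top\bar e\ne0$. Some $j$ has $(v^\top\bar e)v_j\bar e_j>0$, because these two numbers sum to $(v^\top\bar e)^2$. The sequence $\gamma^{-k}\bar e_j(k)$ moves monotonically from $\bar e_j$ to $(v^\top\bar e)v_j$, so it keeps its sign. ∎

### 4.3 The Change in the Gram Matrix

Recursion (5) also gives the first finite-width correction to training. Here we need only that no two inputs are parallel. Run (5) with $\bar e=e(0)$, and put $\chi_k=\mathbb I\{\zeta_k\ge0\}-\mathbb I\{z\ge0\}$. For a state $(i,S,a,z)$, let $\bar s_i=\mathbb I\{z\ge0\}$ and $\bar s_l=\mathbb I\{l\in S\}$ for $l\ne i$. Define a symmetric matrix $D(k)$ and a vector $\xi(k)$ by
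$$c^\top D(k)c=\int\chi_k\,\big(g^+_{i,S}(c)^2-g^-_{i,S}(c)^2\big)\,d\mu,$$
$$\xi_l(k)=\int\Big(\mathbb I\{l=i\}\,a\chi_k\zeta_k+\eta\,G_{li}\,\bar s_l\sum_{k'<k}\chi_{k'}\,\bar e_i(k')\Big)d\mu .$$

**Theorem 4.3 (Leading Finite-Width Correction).** *For every fixed $k$,*
$$\begin{aligned}
\#\{(r,i):s_{ri}(k)\ne s_{ri}(0)\}&=\sqrt m\int|\chi_k|\,d\mu+O_P(m^{1/4}),\\
H(k)-H(0)&=m^{-1/2}D(k)+O_P(m^{-3/4}),\\
u(k)-u(0)-\eta H(0)\sum_{k'<k}e(k')&=m^{-1/2}\xi(k)+O_P(m^{-3/4}).
\end{aligned}$$
*At the first step, with $g^\pm=g^\pm_{i,S}(e(0))$,*
$$e(0)^\top D(1)\,e(0)=-\frac\eta{2\sqrt{2\pi}}\sum_{i,S}p_i(S)\,\big(|g^+|-|g^-|\big)^2\big(|g^+|+|g^-|\big),$$
$$\xi_i(1)=-\frac{\eta^2}{4\sqrt{2\pi}}\sum_Sp_i(S)\,\big(g^+|g^+|-g^-|g^-|\big).$$

The proof is in Appendix B. The quadratic form above is strictly negative unless $e(0)$ lies in a finite union of hyperplanes. So the $O(m^{-1/2})$ stability bound of Du et al. is attained by gradient descent on every data set. The first step shrinks the Gram matrix in the direction of the residual.

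Since $g^+-g^-=e_i(0)$, the correction $\xi_i(1)$ has the sign opposite to $e_i(0)$. To leading order, every prediction lags behind that of the linearized model after one step. This agrees with the observation of Du et al. that narrower networks train more slowly, although we prove the sign only for the first step.

## 5 Conclusion and Discussion

Over-parameterization makes the fraction of changing patterns small, but their number grows like $\sqrt m$ and they need not settle. They obey a scalar recursion, whose long-time behavior is governed by the eigenvector for $\lambda_0$. Three questions remain.

First, we know of no inputs that violate Assumption 3.1 other than orthogonal ones, but we have proved it only in the cases of Theorem 3.1.

Second, we have shown that sticking for an interval of time has probability tending to one, whereas for permanent pinning with $n>2$ we have only a positive lower bound. We expect the latter probability to approach one for many random inputs in high dimension.

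Third, the existence of traps used the specific form of $H^\infty$. When both layers or several hidden layers are trained, a different kernel drives the residual, and a new argument is needed.

## A Technical Proofs for Section 3

*Proof of Theorem 3.1.* The matrix $H^\infty$ has diagonal $1/2$ and is not diagonal, so $0<\lambda_0<1/2$. Let $v$ be a unit eigenvector for $\lambda_0$, and choose $i$ maximizing $|v_i|$. For $j\ne i$, put $Y_j=-G_{ij}v_j/v_i$. Then $|Y_j|\le\rho<1$ and
$$\theta_{i,S}(v)=\sum_{j\in S}Y_j=\frac12\sum_{j\ne i}Y_j+\frac12\langle Y,\varsigma_S\rangle, \tag{9}$$
where $\varsigma_S$ has entries $1$ on $S$ and $-1$ elsewhere.

In all three cases, the hyperplanes $x_j^\perp\cap x_i^\perp$ of $x_i^\perp$ are distinct. A generic segment between two cells therefore changes $S$ one element at a time. So consecutive values of (9), over the walls of $i$, differ by at most $\rho$. It suffices to find a number $\theta^*\in(0,1)$ between the smallest and largest of these values. Every open interval that contains $\theta^*$ and has length greater than $\rho$ then contains a value.

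For (a) and (b), put $\phi_j=\frac2\pi\arcsin G_{ij}$, so that $|\phi_j|\le|G_{ij}|$. Row $i$ of the eigenvalue equation reads
$$1-2\lambda_0=\frac12\sum_{j\ne i}Y_j+\frac12\langle Y,\phi\rangle.$$
The vectors $\varsigma_S$ of walls come in opposite pairs. Hence $\theta^*=1-2\lambda_0$ works if some wall has $|\langle Y,\varsigma_S\rangle|\ge|\langle Y,\phi\rangle|$. In case (a) every sign vector occurs, so such a wall exists.

In case (b) we may assume $n>q+2$. Let $T$ index the $q$ largest $|Y_j|$. By independence, some vector in $x_i^\perp$ is orthogonal to the $x_j$ with $j\in T$ and to no further input. Perturbing it within $x_i^\perp$ realizes all signs on $T$ and keeps the other signs fixed. So some wall has $|\langle Y,\varsigma_S\rangle|\ge\sum_{j\in T}|Y_j|$. This is at least $|\langle Y,\phi\rangle|$, because $\|\phi\|_\infty\le1$ and $\|\phi\|_1\le q$.

Condition (7), together with $\eta<1/\|H^\infty\|\le2$, ensures that $(\eta\lambda_0,1-\eta\lambda_0)$ contains $1-2\lambda_0$ and has length greater than $\rho$. This proves the claim about traps in Section 4.

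For (c), take the average
$$\theta^*=\sum_Sp_i(S)\,\theta_{i,S}(v)=\frac12\sum_{j\ne i}Y_j=\frac12\Big(1-\frac{(Gv)_i}{v_i}\Big).$$
Jensen's inequality gives
$$\lambda_0=\mathbb E\Big\|\sum_jv_jx_j\,\mathbb I\{w^\top x_j\ge0\}\Big\|^2\ge\frac14\Big\|\sum_jv_jx_j\Big\|^2.$$
Thus $|(Gv)_i|\le2\sqrt{\lambda_0}<n^{-1/2}\le|v_i|$, and so $0<\theta^*<1$. ∎

*Proof of Lemma 3.1.* For gradient descent, write
$$\sigma(z_{ri}(k+1))-\sigma(z_{ri}(k))=\tilde s_{ri}\,\big(z_{ri}(k+1)-z_{ri}(k)\big),$$
where $\tilde s_{ri}\in[0,1]$ equals $s_{ri}(k)$ unless the pattern flips. The recursion for $e$ then holds with $\tilde H_{ij}=\frac{G_{ij}}m\sum_r\tilde s_{ri}s_{rj}$.

Suppose the bound on $\|e\|$ holds through step $k$. Through step $k+1$, each $z_{ri}$ travels at most $\eta\sqrt n\sum_{k'\le k}\|e(k')\|\le R$. So the neurons with $\min_i|z_{ri}(0)|>R$ have not flipped, and $\|\tilde H(k)-H^\infty\|\le\epsilon_m$. Then $\|e(k+1)\|\le(1-\eta\lambda_0+\eta\epsilon_m)\|e(k)\|$, which closes the induction.

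For a flow, the same formula for $\tilde H$ holds almost everywhere with $\tilde s_{ri}=\mathbb I\{z_{ri}>0\}$. Consider the first time at which a neuron with $\min_i|z_{ri}(0)|>R$ reaches a kink. Until then, $\|\tilde H-H^\infty\|\le\epsilon_m$ and $\frac d{dt}\|e\|^2\le-\lambda_0\|e\|^2$. The distance travelled is at most $\sqrt n\int\|e\|\le R$, so that time is infinite.

In both cases, (3) follows by variation of constants, since the kernel dynamics is a contraction. ∎

*Proof of Lemma 3.2.* The matrix $H(0)$ is an average of bounded i.i.d. matrices with mean $H^\infty$, and $\mathbb P(|z_{ri}(0)|\le R)\le R/\sqrt m$. This gives the bound on $\epsilon_m$. For $i\ne j$, the pair $(w^\top x_i,w^\top x_j)$ has a bounded density. So the expected number of non-simple pairs with $|z_{ri}(0)|\le R$ is $O(1)$.

The variables $S_{ri}$, $a_r$ and $z_{ri}(0)$ are independent. The first has law $p_i$, and the last has density $(1+O(1/m))/\sqrt{2\pi m}$ on $[-R,R]$. Fix $(i,S,a)$ and let $E_0=\{(i,S,a)\}\times[-R,R]$. The number $N$ of states in $E_0$ is binomial, with mean $\sqrt m\,\mu(E_0)+o(1)$ and variance $O(\sqrt m)$.

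Given $N$, the positions of these states are i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is uniformly within $O_P(N^{-1/2})$ of its mean. Hence $\Delta_m=O_P(m^{-1/4})$.

The limit of $e(0)$ follows from the central limit theorem. If $c^\top\Sigma c=0$, then $\sum_ic_i\sigma(w^\top x_i)$ vanishes for all $w$. Its gradient vanishes too, so $c^\top H^\infty c=0$ and $c=0$. ∎

## B Technical Proofs for Section 4

*Proof of Lemma 4.1.* The first claim follows by induction. Each step cuts an interval at most once and translates the pieces.

A simple pair obeys (5) exactly, with $e(k)$ in place of $\bar e(k)$. If its patterns agree with those of $\zeta$ before step $k\le K$, then $|z_{ri}(k)-\zeta_k|\le\tau$. A first disagreement at step $k$ therefore requires $|\zeta_k|\le\tau$. For each $(i,S,a)$, this confines $z_{ri}(0)$ to at most $(K+1)2^{K+1}$ intervals of length at most $2\tau$. The definition of $\Delta_m$ bounds both the number of such pairs and the number of non-simple pairs. ∎

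*Proof of Lemma 4.3.* Infinitely many flips require arbitrarily late upward steps from the negative side and downward steps from the other side. By (8), for $a=-a^*$ this forces both $\theta\le0$ and $\theta\ge1$, which is impossible. For $a=a^*$ it forces $0\le\theta\le1$.

Suppose $a=a^*$ and $0\le\theta<h$, and write $Z=Z_{S,a}$. On $Z$ we have $\zeta_\infty=0$, so summing the remaining steps gives $|\psi_k|\le C$ uniformly. An orbit from $Z$ that is negative at step $k$ must return by steps of size $A\gamma^{k'}(\theta+o(1))$ with $k'\ge k$. Therefore $\psi_k\ge-\theta/h-o(1)$ on $Z$.

On the other hand, $\psi_k\in[0,\kappa)$ implies $\psi_{k+1}\le(\kappa+\theta-1)/\gamma+o(1)$. Since $\theta<h$, we have $(\theta-1)/\gamma<-\theta/h$. So there are $\kappa>0$ and $K$ such that no orbit from $Z$ has $\psi_k\in[0,\kappa)$ at any step $k\ge K$.

Group the points of $Z$ by their patterns before step $k$. On the convex hull of a group, $\psi_k$ is an increasing affine function of $z$ with slope $1/(A\gamma^k)$. Since $|\psi_k|\le C$, every group with two points eventually splits. When a group splits at a step $k\ge K$, its hull in the $\psi_k$ coordinate has length at most $2C$ and contains $[0,\kappa)$. That interval meets neither of the two new hulls.

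Each generation of splits thus multiplies the total length of the hulls by at most $1-\kappa/(2C)$. Hence $Z$ is null. The case $1-h<\theta\le1$ is symmetric, with the forbidden interval $(-\kappa,0)$. ∎

*Proof of the genericity claim in Theorem 4.2.* Almost all sets of $n\le d$ inputs are linearly independent. For $n=2$, the spectrum of $H^\infty$ is simple unless $G_{12}=0$.

For $d\ge3$, the non-parallel configurations form a connected analytic manifold, since the parallel ones have codimension at least two. The discriminant of the characteristic polynomial of $H^\infty$ is analytic on this manifold, so one example with simple spectrum suffices. Take $G$ tridiagonal, with unit diagonal and small nonzero entries next to the diagonal. It is realizable because $n\le d$. Then $H^\infty$ is symmetric and tridiagonal with nonzero entries next to the diagonal, so its eigenvalues are simple. ∎

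*Proof of Theorem 4.3.* By Lemma 3.2, we may fix a large $B$ and work under the hypotheses of Lemma 3.1. With $\bar e=e(0)$ and $K=k$, equation (3) gives $\tau=O_P(m^{-1/2})$.

Switching on the pattern of a simple pair at $(i,S)$ changes $m\,c^\top Hc$ by
$$\Big\|c_ix_i+\sum_{j\in S}c_jx_j\Big\|^2-\Big\|\sum_{j\in S}c_jx_j\Big\|^2=g^+_{i,S}(c)^2-g^-_{i,S}(c)^2.$$
Next, use $\sigma(z_{rl})=s_{rl}z_{rl}$. Coordinate $l$ of $u(k)-u(0)-\eta H(0)\sum_{k'<k}e(k')$ equals exactly
$$\frac1m\sum_r\Big[a_r\big(s_{rl}(k)-s_{rl}(0)\big)z_{rl}(k)+\eta\,s_{rl}(0)\sum_{k'<k}\sum_iG_{li}\big(s_{ri}(k')-s_{ri}(0)\big)e_i(k')\Big].$$

In all three quantities of the theorem, neurons with $\min_i|z_{ri}(0)|>R$ contribute nothing. Before any factor $1/m$, each other neuron contributes a bounded amount. By Lemma 4.1, for all but $O_P(m^{1/4})$ pairs this amount is within $O(\tau)$ of the stated integrand at $\omega_{ri}$.

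Each integrand vanishes for $|z|>R$. It is bounded and affine in $z$ on each of boundedly many intervals, so its total variation is bounded uniformly over $\|e(0)\|\le B$. Integration by parts shows that its sum over the states $\omega_{ri}$ is $\sqrt m$ times its $\mu$-integral, up to $O(\sqrt m\,\Delta_m)=O_P(m^{1/4})$. This proves the three expansions.

At the first step, the interval of $z$ that switches on has length $\eta\max(ag^-,0)$. The interval that switches off has length $\eta\max(-ag^+,0)$. On both, $\chi_1\zeta_1=|\zeta_1|$. Therefore
$$\sum_{a=\pm1}\int\chi_1\,dz=\eta\big(|g^-|-|g^+|\big),\qquad \sum_{a=\pm1}a\int\chi_1\zeta_1\,dz=\frac{\eta^2}2\big(g^-|g^-|-g^+|g^+|\big).$$
Since $\chi_0=0$, substituting these into the definitions of $D(1)$ and $\xi(1)$ gives the two formulas. ∎
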